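\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the finite convergence of the iterative Fenchel separation via active sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fenchel cut associated with a directional normalization can be computed by repeatedly solving a separation problem with another normalization. Lamothe, Ha\"it, Rachelson, Contardo and Gendron proved that this method is finite when the secondary normalization is $\|\pi\|\le 1$ for an arbitrary norm. In this paper, we give a short and elementary proof of their theorem. We show that two cuts generated at non-consecutive iterations cannot have the same active constraints, because subtracting a small multiple of the earlier cut would improve the later one. The proof uses no duality, no estimate of the step lengths and no limit of the iterates. It also bounds the number of iterations by twice the number of faces of the polyhedron, whatever the norm.
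\end{abstract}

\section{Introduction}

Fenchel decomposition \cite{boyd94} tightens the relaxation of a mixed integer linear program by separating a point $\check x$ from a polyhedron $Q$. Since valid cuts can be scaled freely, the search for a most violated one requires a normalization. The directional normalization \cite{bonami} selects a cut through the point where the segment from $\check x$ to a known point $\hat x\in Q$ enters $Q$.

To avoid the numerical difficulties of this normalization, Lamothe et al.\ \cite{lamothe} move a point along the segment. They separate it from $Q$ with a secondary normalization, advance it to the resulting hyperplane, and repeat. Their main theorem \cite[Theorem~3, Appendix~A.2]{lamothe} states that the directional cut is obtained in finitely many iterations when the secondary normalization is given by any norm. Their proof bounds the length of the steps from below. It passes to the dual nearest-point problem and applies two lemmas of Boyd \cite{boyd95}, one identifying the cut with a sub-gradient of the dual norm and one giving a uniform bound on an angle. Trigonometry then combines this angle with the distance from the segment to the faces that it misses.

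The iteration is an instance of the Newton--Dinkelbach method \cite{dinkelbach,radzik,dadush}, applied to the largest violation as a function of the position on the segment. That method is finite on piecewise linear functions, which settles polyhedral norms but not general ones. For the Euclidean norm, the same iteration underlies the ray casting algorithm of van den Bergen \cite{bergen} and the LP-Newton method of Fujishige et al.\ \cite{fujishige}, who proved its finiteness on zonotopes. Li et al.\ \cite{li} recently bounded the number of LP-Newton steps for rational data, using a halving inequality and an exact description of the distance near the last point. For arbitrary norms, the proof in \cite{lamothe} is the only one that we know.

This paper makes the following contributions:
\begin{itemize}
\item We prove the theorem of \cite{lamothe} from the definition of an optimal cut and the triangle inequality. The polyhedron need not be bounded, rational or full-dimensional, and ties between optimal cuts may be broken arbitrarily.
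\item We deduce a bound on the number of iterations that depends neither on the norm nor on the segment.
\end{itemize}
The proof combines two familiar ideas. One is the perturbation that preserves active constraints, commonly used to characterize the vertices of a polyhedron \cite{schrijver}. The other is the monotonicity of the values and slopes in the Newton--Dinkelbach method (see \cite{radzik} and \cite[Lemma~3.1]{dadush}). What we need of each is proved below.

Section~\ref{sec:context} fixes the notation and Section~\ref{sec:method} recalls the method. The proof is given in Section~\ref{sec:proof}. Section~\ref{sec:geometry} discusses its geometric meaning and its consequences.

\section{Context}
\label{sec:context}

Let $Q=\operatorname{conv}(V)+\operatorname{cone}(R)$ be a polyhedron in $\mathbb R^n$, with $V$ and $R$ finite, and let $\check x\notin Q$ and $\hat x\in Q$. In \cite{lamothe} the polyhedron is called $Q_2$ and is bounded, so that $R=\emptyset$.

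We identify a cut $\pi x\le\pi_0$ with the affine function $C(x)=\pi x-\pi_0$ measuring its violation. The cut is \emph{valid} if $C\le 0$ on $Q$, that is, if
\begin{equation}
\label{eq:valid}
\pi v-\pi_0\le 0\quad\forall v\in V,
\qquad\qquad
\pi r\le 0\quad\forall r\in R.
\end{equation}
These are finitely many homogeneous linear constraints on $(\pi,\pi_0)$. Those that hold with equality form the \emph{active set} of the cut. In the bounded case, this is just the list of the points of $V$ lying on the cut.

Given a norm $\|\cdot\|$, the separation problem for a point $x'\notin Q$ is
\[
(S)\qquad \max\ C(x')\quad\text{subject to}\quad\eqref{eq:valid}\ \text{ and }\ \|\pi\|\le 1 .
\]
Its feasible set does not depend on $x'$. Its value is positive, since $x'$ violates one of the inequalities describing $Q$. The value is attained, since the feasible cuts with $C(x')\ge 0$ satisfy $\pi\hat x\le\pi_0\le\pi x'$ and thus form a compact set.

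The \emph{directional normalization} replaces $\|\pi\|\le1$ with $|\pi(\hat x-\check x)|\le 1$. A cut is \emph{associated with} this normalization if, up to a positive factor, it is optimal for the resulting problem at $x'=\check x$.

\section{The iterative approach for the Fenchel sub-problem}
\label{sec:method}

\subsection{Presentation of the method}

The method \cite[Algorithm~1]{lamothe} starts with $i=0$ and $x_0=\check x$, and repeats the following steps:
\begin{enumerate}
\item Let $C_i$ be any optimal solution of $(S)$ for $x'=x_i$.
\item Let $x_{i+1}$ be the point of the segment $[\check x,\hat x]$ at which $C_i$ vanishes.
\item If $x_{i+1}\in Q$, return $C_i$. Otherwise, increase $i$ by one.
\end{enumerate}
We orient the segment from $\check x$ to $\hat x$. Since $C_i(x_i)>0\ge C_i(\hat x)$, \textbf{each $C_i$ is strictly decreasing along the segment, and $x_{i+1}$ is well defined and lies strictly after $x_i$}.

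\subsection{The returned cut}

\begin{proposition}
\label{prop:output}
If the method stops, the returned cut separates $\check x$ from $Q$, passes through the first point of $Q$ on the segment, and is associated with the directional normalization.
\end{proposition}

\begin{proof}
Let $z=\check x+t(\hat x-\check x)\in Q$ be the last point, where $t>0$. The returned cut is valid, vanishes at $z$ and is positive before $z$, which gives the first two claims. Every cut satisfies
\[
C(\check x)=C(z)+t\,\pi(\check x-\hat x).
\]
This is at most $t$ for a valid cut with $|\pi(\hat x-\check x)|\le1$. It equals $t$ for the returned cut, once that cut is scaled so that $\pi(\check x-\hat x)=1$.
\end{proof}

\section{Proof of the finite convergence}
\label{sec:proof}

\begin{theorem}
\label{thm:main}
For every norm, the method with secondary normalization $\|\pi\|\le1$ stops after finitely many iterations and returns a cut associated with the directional normalization. Moreover, two generated cuts can have the same active set only if they come from consecutive iterations.
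\end{theorem}

\begin{proof}
\emph{Scheme of the proof:} There are finitely many active sets, so by Proposition~\ref{prop:output} it suffices to prove the last assertion. Suppose that $C_i$ and $C_k$ have the same active set, with $k\ge i+2$. We contradict the optimality of $C_k$ by showing that, for small $\varepsilon\in(0,1)$, the cut
\[
C=(1-\varepsilon)\,C_k+\varepsilon\,(-C_i)
\]
is feasible for $(S)$ and has a larger value at $x_k$.

\medskip
\noindent\textbf{1)} The cut $C$ satisfies the normalization by the triangle inequality. The constraints of \eqref{eq:valid} that are active for $C_k$ are active for $C_i$, and hence for $C$. The finitely many others are strict for $C_k$, so they hold for $C$ when $\varepsilon$ is small. Thus $C$ is feasible.

\medskip
\noindent\textbf{2)} Let $j=i+1$, so that $i<j<k$. The affine function $C_j-C_i$ is non-positive at $x_i$, where $C_i$ is optimal, and takes the value $C_j(x_j)>0$ at $x_j$, where $C_i$ vanishes. It is therefore increasing along the segment, and
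\begin{align*}
C_k(x_k)&<C_k(x_j) &&\text{since $C_k$ is strictly decreasing,}\\
&\le C_j(x_j) &&\text{since $C_j$ is optimal at $x_j$,}\\
&\le C_j(x_k)-C_i(x_k) &&\text{since $C_j-C_i$ is increasing,}\\
&\le -C_i(x_k) &&\text{since $C_j\le0$ from $x_{j+1}$ onward.}
\end{align*}
Hence $C(x_k)>C_k(x_k)$, which is the desired contradiction.
\end{proof}

\section{Geometric interpretation and consequences}
\label{sec:geometry}

The proof is now complete, and the following remarks are not needed for it.

\subsection{Faces generated by the method}

A generated cut $C$ vanishes at some point of $V$, since otherwise lowering $\pi_0$ would improve it. It thus defines a nonempty face $F=\{x\in Q\mid C(x)=0\}$, possibly $Q$ itself. This face determines the active set: the constraint of $v\in V$ is active exactly when $v\in F$, and that of $r\in R$ exactly when $F+r\subseteq F$.

In these terms, Step~1 says that two cuts defining the same face are hinged on it, so that the later one can be tilted slightly away from the earlier one and remain valid. Step~2 says that, after two iterations, the current point satisfies the earlier cut with a slack greater than its violation of the later one. Tilting is then profitable.

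By Theorem~\ref{thm:main}, each face is generated at most twice. Therefore \textbf{the number of iterations is at most twice the number of nonempty faces of $Q$}. A face can indeed be generated twice.

\medskip
\noindent\emph{Example:} In the plane with coordinates $(a,b)$, let $Q$ be the triangle with vertices $(0,0)$, $(-1,-1)$ and $\hat x=(-6,-1)$. Take $\check x=(3,2)$ and the normalization $\|\pi\|_1\le1$. As $Q$ contains the origin, every feasible cut has $\pi_0\ge0$ and hence $C(x)\le\|x\|_\infty$. The cut $a\le0$ attains this bound at $x_0=(3,2)$ and leads to $x_1=(0,1)$. There, the cut $b\le0$ attains the bound. Both cuts define the face $\{(0,0)\}$.

\subsection{Other secondary normalizations}

\textbf{Symmetric convex normalizations:} The proof of Theorem~\ref{thm:main} uses the norm only to ensure that a convex combination of $C_k$ and $-C_i$ is normalized. It therefore applies unchanged to any normalization $(\pi,\pi_0)\in N$ with $N$ convex and $N=-N$, provided that the separation problems encountered have optimal solutions of positive value. An example is $|\pi_0|\le1$.

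\medskip
\noindent\textbf{Normalizations generating facets:} For completeness, we recall the argument of \cite[Theorem~2]{lamothe} for this case, in which $Q$ is full-dimensional. Two cuts defining the same facet are positive multiples of each other, whereas $C_i(x_k)\le0<C_k(x_k)$ for $i<k$. Hence no facet is generated twice and the method stops.

\section{Conclusions}

We have shown that the finite convergence theorem of Lamothe et al.\ follows from a comparison of three generated cuts. The argument requires only that validity be described by finitely many linear constraints and that the normalization be convex and symmetric. The resulting bound is independent of the norm, but the number of faces can be exponential in the dimension. A natural question is how far it can be lowered for structured polyhedra, such as the knapsack polyhedra of the unsplittable flow problem.

\begin{thebibliography}{99}

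\bibitem{bergen} G.~van den Bergen. Ray casting against general convex objects with application to continuous collision detection. Manuscript, 2004.

\bibitem{bonami} P.~Bonami. \emph{\'Etude et mise en \oe uvre d'approches poly\'edriques pour la r\'esolution de programmes en nombres entiers ou mixtes g\'en\'eraux}. PhD thesis, Universit\'e Paris~6, 2003.

\bibitem{boyd94} E.~A. Boyd. Fenchel cutting planes for integer programs. \emph{Operations Research} 42(1):53--64, 1994.

\bibitem{boyd95} E.~A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. \emph{SIAM Journal on Optimization} 5(2):421--435, 1995.

\bibitem{dadush} D.~Dadush, Z.~K. Koh, B.~Natura and L.~A. V\'egh. An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. \emph{Mathematics of Operations Research} 48(4):1934--1958, 2023. Numbering as in arXiv:2004.08634.

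\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science} 13(7):492--498, 1967.

\bibitem{fujishige} S.~Fujishige, T.~Hayashi, K.~Yamashita and U.~Zimmermann. Zonotopes and the LP-Newton method. \emph{Optimization and Engineering} 10:193--205, 2009.

\bibitem{lamothe} F.~Lamothe, A.~Ha\"it, E.~Rachelson, C.~Contardo and B.~Gendron. On the integration of Dantzig-Wolfe and Fenchel decompositions via directional normalizations. arXiv:2303.15573, 2023.

\bibitem{li} Y.~Li, Y.~Matsuno and J.~Shi. Row-polar LP-Newton for linear programming with corral repair. arXiv:2609.13755, 2026.

\bibitem{radzik} T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, vol.~1, pp.~429--478. Kluwer, 1998.

\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

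\end{document}
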